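# Sharp rates in the central limit theorem for network driven sampling, uniformly over networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondent-Driven Sampling is commonly modeled as a reversible Markov chain indexed by a referral tree. Li and Rohe proved central limit theorems for a fixed network when the number of referrals $m$ and the second eigenvalue satisfy $m\lambda_2^2<1$. This paper finds the largest error of the normal approximation, in Kolmogorov distance, over all networks of all sizes with $|\lambda_2|\le\lambda$. For $n$ samples, this error has order $n^{-1/2}$ when $\lambda^2(m^2+3m^{4/3})<4$. Between this new threshold and the critical one, it has order $n^{1-p_*/2}$ up to logarithms, where $p_*$ solves an explicit equation. At the critical threshold $m\lambda^2=1$ it is $(\log n)^{-1/2+o(1)}$, and beyond it the error does not vanish. The same rates hold for the Volz-Heckathorn estimator. We also give a bound for arbitrary referral trees.

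## 1 Introduction

When a population cannot be listed, it can often be reached through its social network. Respondent-Driven Sampling (RDS) does this by asking each participant to recruit a few acquaintances (Heckathorn, 1997). The usual model is a Markov chain indexed by a tree (Benjamini and Peres, 1994; Goel and Salganik, 2009). If each participant makes $m$ referrals and the chain has second eigenvalue $\lambda_2$, the variance of the sample average changes order at $m\lambda_2^2=1$ (Rohe, 2019).

Below this threshold, Li and Rohe (2017) proved asymptotic normality of an average that reweights the waves of the sample. They also treated the sample average and the Volz-Heckathorn estimator for $m=2$, under a symmetry condition and a sup-norm contraction condition. For a fixed finite network, the limit laws below, at and above the threshold belong to the theory of multitype branching processes (Kesten and Stigum, 1966; Yan et al., 2020; Kolesko and Sava-Huss, 2023). Bitseki Penda and Delmas (2022) obtained the three regimes on general state spaces.

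Less is known about rates. Hervé and Pène (2010) proved a Berry-Esseen theorem for ordinary Markov chains with an $L^2$ spectral gap, which is the case $m=1$. The closest work with branching is Cloez and Zalduendo (2025). For continuous-time branching processes, they give a rate for smooth test functions, assuming four moments and convergence of the mean semigroup in a weighted total variation norm. Their constant depends on the process, and they obtain no rate in the critical case.

A limit theorem for one fixed network lets the sample become much larger than the population. In a survey the reverse is true, and the network is unknown. One therefore wants an error bound that does not involve the size of the network.

Theorem 1 gives such a bound for every value of $m\lambda_2^2$, with lower bounds showing that every exponent is optimal. Theorem 2 gives the uniform rate $1/h$, where $h$ is the number of waves, in the main theorem of Li and Rohe. Theorem 3 covers arbitrary trees. The only assumptions are a bound on $|\lambda_2|$ and moment bounds of order at most three.

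## 2 Notation

Let $G$ be a connected, undirected, weighted graph on $V=\{1,\dots,N\}$, with loops allowed. The random walk on $G$ has a reversible transition matrix $P$ with stationary distribution $\pi_i\propto\deg(i)$. Every irreducible reversible matrix arises in this way. Order the eigenvalues as $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_N|$. Throughout, $\lambda\in(0,1)$ is fixed and $|\lambda_2|\le\lambda$. Write $\|\cdot\|_p$ for the $L^p$ norm, taken under $\pi$ for functions on $V$. Call $f$ *centered* if $E_\pi f=0$.

The referral tree $\mathbb T$ has root $0$, height $h\ge1$ and $n$ nodes. A node $v$ has wave $|v|$ and parent $v^-$. Write $d(u,v)$ for the distance in $\mathbb T$, and $u\succeq v$ if $u$ equals $v$ or descends from it. In the $(\mathbb T,P)$-walk, $X_0\sim\pi$ and each $X_v$ is drawn from $P(X_{v^-},\cdot)$ by an independent transition. In an $m$-tree, every node before wave $h$ has $m$ children.

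For a centered feature $y\neq 0$, let $S(y)=\sum_{v\in\mathbb T}y(X_v)$ and $\sigma_y^2=\operatorname{var}S(y)$. For a random variable $W$, let
$$\mathcal D(W)=\sup_z|\Pr(W\le z)-\Phi(z)|,$$
where $\Phi$ is the standard normal distribution function. Fix $\gamma\ge1$. The quantity of interest is
$$\Delta(\mathbb T)=\sup\ \mathcal D\big(S(y)/\sigma_y\big).$$
The supremum is over all $N$, all networks with $|\lambda_2|\le\lambda$, and all centered $y\ne0$ with $\|y\|_3\le\gamma\|y\|_2$. For example, a binary trait with prevalence $q$ under $\pi$ qualifies, after centering, with $\gamma=(q(1-q))^{-1/6}$.

Define $\theta>0$ by $\cosh\theta=1/\lambda$. For $p\ge2$, set
$$\beta=1-\frac2p,\qquad \rho_p=\lambda\cosh(\beta\theta).$$
For $m>1$, the function $p\mapsto m^{1-1/p}\rho_p$ increases strictly from $\sqrt m\lambda$ to $m$. So if $m\lambda^2<1$, there is a unique $p_*>2$ with
$$m^{1-1/p_*}\rho_{p_*}=1.\tag{1}$$
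The identity $\cosh\theta=4\cosh^3(\theta/3)-3\cosh(\theta/3)$ shows that $p_*>3$ exactly when $4\cosh^2(\theta/3)>m^{2/3}+3$. Equivalently,
$$p_*>3\iff\lambda^2\,(m^2+3m^{4/3})<4 .$$

## 3 Main Results

**Theorem 1.** *Let $\mathbb T$ be the $m$-tree of height $h$, with $m\ge2$. There are $c,C>0$, depending only on $(m,\lambda,\gamma)$, such that the following hold for all large $h$.*

*(a) If $m\lambda^2<1$ and $p_*>3$, then*
$$c\,n^{-1/2}\le\Delta(\mathbb T)\le C\,n^{-1/2}.$$

*(b) If $m\lambda^2<1$ and $p_*\le3$, then*
$$c\,h^{-5}\,n^{1-p_*/2}\le\Delta(\mathbb T)\le C\,h^{5}\,n^{1-p_*/2}.$$

*(c) If $m\lambda^2=1$, then*
$$\frac{c}{\sqrt h\,\log h}\le\Delta(\mathbb T)\le C\sqrt{\frac{\log h}{h}}.$$

*(d) If $m\lambda^2>1$, then $\Delta(\mathbb T)\ge c$.*

*All four lower bounds hold even if $y$ is restricted to take the values $\pm1$.*

Note that $h$ has order $\log n$. In particular, the central limit theorem holds uniformly over networks if and only if $m\lambda^2\le1$. Below the critical threshold, the exponent is the one familiar from independent variables with $p_*$ moments, even when the feature is binary.

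For $m=2$, the new threshold is $\lambda\approx0.588$ and the critical one is $\lambda\approx0.707$. At $\lambda=0.6$, $0.65$ and $0.7$, the rates are about $n^{-0.45}$, $n^{-0.24}$ and $n^{-0.03}$.

The next result concerns the statistic in Theorem 1 of Li and Rohe (2017). Let
$$Y_i=m^{-i/2}\sum_{|v|=i}y(X_v),\qquad y'=(I-\sqrt mP)^{-1}y,\qquad\sigma_0^2=\|y'\|_2^2-\|Py'\|_2^2 .$$

**Theorem 2.** *Let $\mathbb T$ be an $m$-tree with $m\ge2$ and $m\lambda^2<1$. If $y\ne0$ is centered and $\|y\|_3\le\gamma\|y\|_2$, then*
$$\mathcal D\Big(\frac1{\sigma_0\sqrt h}\sum_{i=1}^hY_i\Big)\le\frac{C(m,\lambda,\gamma)}{h}.$$

### 3.1 Extension to other referral trees

The upper bounds in (a) and (b) come from an inequality that allows any tree and a different feature at each node.

**Theorem 3.** *Let $\mathbb T$ be any finite rooted tree, and let $y_v$, $v\in\mathbb T$, be centered. Suppose that $S=\sum_vy_v(X_v)$ has variance $\sigma^2>0$. For $2<p\le3$ and $\rho_p<\rho\le1$, put*
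$$b_v=\sum_{u\succeq v}\rho^{d(u,v)}\|y_u\|_p,\qquad L=\sum_{v\in\mathbb T}b_v^p,\qquad\Upsilon=\sum_{v\text{ a leaf}}\|y_v\|_2^2 .$$
*Then*
$$\mathcal D(S/\sigma)\le\frac{C(\lambda,p)}{(\rho-\rho_p)^4}\,\min\Big\{\frac{L}{\Upsilon^{p/2}},\ \Big(\frac L{\sigma^p}\Big)^{1/(p+1)}\Big\}.$$

The second term in the minimum is useful for trees with few leaves. The number $b_v$ is a weighted form of the descendant generating function that Shriver (2019) used for concentration inequalities. A law of large numbers on trees of arbitrary shape is due to Weibel (2025).

Li and Rohe conjectured a central limit theorem on Galton-Watson trees. The following version is conditional on the tree, is uniform over networks, and has a rate.

**Corollary 1.** *Let $\mathbb T_h$ consist of waves $0,\dots,h$ of a Galton-Watson tree. Suppose that the offspring number $\eta$ has mean $m\in(1,\lambda^{-2})$ and that $E\eta^p<\infty$, where $2<p\le3$ and $p<p_*$. Given survival, $|\mathbb T_h|^{p/2-1}\Delta(\mathbb T_h)$ is bounded in probability.*

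### 3.2 Extension to the Volz-Heckathorn estimator

For a feature $y$ that need not be centered, let $\mu=N^{-1}\sum_iy(i)$. Volz and Heckathorn (2008) estimate $\mu$ by
$$\hat\mu_{VH}=\frac{\sum_vy(X_v)/\deg(X_v)}{\sum_v1/\deg(X_v)} .$$
Put $\omega(i)=1/(N\pi_i)$ and $f=(y-\mu)\omega$. Both $f$ and $\omega-1$ are centered.

**Corollary 2.** *Let $\gamma>1$. Statements (a)–(d) of Theorem 1 remain true when $\Delta(\mathbb T)$ is replaced by*
$$\sup\ \mathcal D\big(n(\hat\mu_{VH}-\mu)/\sigma_f\big).$$
*The supremum is over networks with $|\lambda_2|\le\lambda$ and $\|\omega-1\|_3\le\gamma$, and over nonconstant $y$ with $\|f\|_3\le\gamma\|f\|_2$.*

### 3.3 Illustrating the rates with a layered network

One network gives the lower bounds in (b), (c) and (d). It has two communities, each made of layers that are progressively harder to reach.

The states are pairs $(j,s)$, with depth $j\in\{0,\dots,J\}$ and sign $s=\pm1$, where $J=4h$. The walk lowers $j$ by one with probability $q_-=\lambda e^{\theta}/2$ and raises it by one with probability $q_+=\lambda e^{-\theta}/2$. At depth $J$, an attempt to raise $j$ leaves the state unchanged. At depth $0$, an attempt to lower $j$ flips the sign with probability $(1-e^{-\theta})/2$, and otherwise leaves the state unchanged. The chain is reversible with $\pi(j,s)\propto e^{-2\theta j}$. The feature is $y(j,s)=s$.

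A deep participant is rare, but a large number of that participant's descendants share one sign. Appendix C shows that these events carry enough variance to force the stated errors.

## 4 Discussion

The condition $m\lambda^2<1$ keeps the variance of the sample average at order $1/n$ on every network. Theorem 1 shows that the usual accuracy of a normal confidence interval requires more.

Reversibility enters through the number $\rho_p$. Interpolation alone shows that centered functions decay in $L^p$ at rate $\lambda^{2/p}$. That is too weak to give the exponent in (b) or the threshold in (a). Part (c) relies on the fact that $\rho_p-\lambda$ is quadratic in $p-2$.

The logarithmic factors in (b) and (c) are not determined here. As in Li and Rohe (2017), sampling is with replacement, the seed is stationary, and the normalization uses the true variance.

## Appendix A. Proof of Theorem 3

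We write $S$ as a martingale and replace its increments by normal variables, one layer at a time. This is Lindeberg's method, in the spirit of Bolthausen (1982). The difficulty is that the conditional variances are random. Bounding their fluctuations in absolute value would give a slower rate. We instead bound their covariance with a smooth function of the past.

The first lemma uses a Stroock-Varopoulos type comparison. For related results on $L^p$ decay under a spectral gap, see Cattiaux et al. (2010) and Heilman et al. (2014).

**Lemma 1.** *Let $p\ge2$ and $\rho>\rho_p$. If $F,g\ge0$ and $\rho F\le PF+g$, then*
$$(\rho-\rho_p)\|F\|_p\le\|g\|_p+\lambda^{-1}\|F\|_1 .$$

*Proof.* The derivative of $x\mapsto\cosh(\beta\operatorname{arccosh}x)$ at $x=\cosh t$ is $\beta\sinh(\beta t)/\sinh t$. This is nonincreasing in $t>0$, so the function is concave. Its tangent at $x=\cosh\theta$ gives
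$$\cosh(\beta t)\le\alpha_1\cosh t+\alpha_0\quad\text{for all }t,$$
with equality at $t=\theta$. Here $\alpha_1\in[0,1]$. Taking $t=0$ gives $\alpha_0\ge0$. The equality gives $\alpha_1+\alpha_0\lambda=\rho_p$, so $\alpha_0\le\lambda^{-1}$.

For $a,b>0$, take $t=(p/2)\log(a/b)$ and multiply by $(ab)^{p/2}$:
$$\tfrac12(a^{p-1}b+ab^{p-1})\le\tfrac{\alpha_1}2(a^p+b^p)+\alpha_0(ab)^{p/2}.$$
This extends to $a,b\ge0$ by continuity. Put $a=F(i)$ and $b=F(j)$, and sum against the symmetric weights $\pi_iP_{ij}$:
$$\langle F^{p-1},PF\rangle_\pi\le\alpha_1\|F\|_p^p+\alpha_0\langle F^{p/2},PF^{p/2}\rangle_\pi\le\rho_p\|F\|_p^p+\alpha_0(E_\pi F^{p/2})^2 .$$
By Cauchy-Schwarz, $(E_\pi F^{p/2})^2\le\|F\|_1\|F\|_p^{p-1}$. Now pair the hypothesis with $F^{p-1}$ and apply Hölder's inequality to the term with $g$. ∎

From here on, $2<p\le3$ and $\rho_p<\rho\le1$. Write $\epsilon=\rho-\rho_p$ and $\kappa=\lambda^{2\beta}\in(\lambda,1)$.

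**Lemma 2.** *For centered $f$, arbitrary $g$ and $k\ge0$,*
$$\|P^kf\|_p\le\frac{2\rho^k}{\lambda\epsilon(\rho-\lambda)}\|f\|_p,\qquad\|P^kg-E_\pi g\|_{p/2}\le2\kappa^k\|g\|_{p/2}.$$

*Proof.* The function $F=\sum_{i=0}^k\rho^{-i}|P^if|$ satisfies $\rho F\le PF+|f|$ and $\|F\|_1\le\|f\|_2/(\rho-\lambda)$. Lemma 1 gives the first bound. The operator $P^k-E_\pi$ has norm at most $2$ on $L^1$ and at most $\lambda^k$ on $L^2$. The Riesz-Thorin theorem gives the second bound. ∎

We use three classical inequalities. In each, $\xi_i$ is a finite sequence of mean zero variables and $B^2=\sum E\xi_i^2$.

* **Berry-Esseen** (Petrov, 1975, Chapter V). If the $\xi_i$ are independent, then $\mathcal D(\sum\xi_i/B)\le CB^{-p}\sum E|\xi_i|^p$, with $C$ absolute.
* **von Bahr and Esseen (1965).** If they are martingale differences and $1\le q\le2$, then $E|\sum\xi_i|^q\le2\sum E|\xi_i|^q$.
* **Heyde and Brown (1970).** If they are martingale differences whose conditional variances sum to $B^2+U$, then $\mathcal D(\sum\xi_i/B)^{p+1}\le C(p)B^{-p}\big(\sum E|\xi_i|^p+E|U|^{p/2}\big)$.

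**The martingale.** For $j<h$, let the layer $A_j$ be the set of non-leaves in wave $j$. Let $A_h$ be the set of all leaves. In an $m$-tree, the layers are the waves.

List the nodes layer by layer, so that parents precede children, and reveal the $X_w$ in this order. Let $\nabla_wW$ be the change in the conditional expectation of $W$ when $X_w$ is revealed. For a function $f$, set
$$\partial_wf=f(X_w)-Pf(X_{w^-})\quad(w\ne0),\qquad\partial_0f=f(X_0)-E_\pi f .$$
Then $\partial_w$ annihilates constants, and $\|\partial_wf\|_q\le2\|f\|_q$ for $q\geq1$. By the Markov property, $\nabla_wf(X_u)=\partial_wP^{d(u,w)}f$ if $u\succeq w$, and it is zero otherwise. Hence
$$S=\sum_vD_v,\qquad D_v=\partial_vg_v,\qquad g_v=\sum_{u\succeq v}P^{d(u,v)}y_u .$$
We have $ED_0^2=\|g_0\|_2^2$, and $ED_v^2=\|g_v\|_2^2-\|Pg_v\|_2^2$ for $v\ne0$. Therefore
$$(1-\lambda^2)\|g_v\|_2^2\le ED_v^2\le\|g_v\|_2^2 .\tag{2}$$

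Let $\mathscr F_j$ be generated by layers $0,\dots,j$, with $\mathscr F_{-1}$ trivial. Define
$$M_j=E(S\mid\mathscr F_j),\qquad s_j^2=\sum_{v\in A_j}ED_v^2,\qquad\tau_j^2=\sum_{i=j}^hs_i^2 .$$
Thus $\tau_0=\sigma$, $\tau_{h+1}=0$, and $\tau_j^2\ge(1-\lambda^2)\Upsilon$ for $j\le h$.

Given $\mathscr F_{j-1}$, the variables $D_v$, $v\in A_j$, are independent with mean zero. Their conditional variances sum to $s_j^2+U_j$, where $U_0=0$ and
$$U_j=\sum_{v\in A_j}\big(\Gamma_v(X_{v^-})-E_\pi\Gamma_v\big),\qquad\Gamma_v=P(g_v^2)-(Pg_v)^2 .$$
Put
$$a_{w,j}=\sum_{v\in A_j,\ v\succeq w}\kappa^{d(v,w)}\|g_v\|_p^2 .$$
Since $\|\Gamma_v\|_{p/2}\le\|g_v\|_p^2$, Lemma 2 gives
$$\|\nabla_wU_j\|_{p/2}\le4\lambda^{-1}a_{w,j}.\tag{3}$$
Also $a_{v,j}=\|g_v\|_p^2$ for $v\in A_j$. By the von Bahr-Esseen inequality,
$$\sum_{v\in A_j}E|D_v|^p+E|U_j|^{p/2}\le C(\lambda)\sum_wa_{w,j}^{p/2}.\tag{4}$$

**Lemma 3.** *For real $t$ and $1\le j\le h$,*
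$$\big|E\big(U_je^{\mathrm itM_{j-1}}\big)\big|\le C(\lambda,p)\,\epsilon^{-2}|t|^{p-2}\sum_wa_{w,j}b_w^{p-2}.$$

*Proof.* Constants in this proof depend on $\lambda$ and $p$ only; note that $\rho-\lambda\ge\rho_p-\lambda>0$. Let $\mathbb T'=A_0\cup\dots\cup A_{j-1}$, which is a rooted subtree. Then
$$M_{j-1}=\sum_{v\in\mathbb T'}\tilde y_v(X_v),\qquad\tilde y_v=\sum_uP^{d(u,v)}y_u,$$
where the last sum is over the $u\in\mathbb T$ whose nearest node in $\mathbb T'$ is $v$. By Lemma 2, for $w\in\mathbb T'$,
$$\tilde b_w:=\sum_{v\in\mathbb T',\,v\succeq w}\rho^{d(v,w)}\|\tilde y_v\|_p\le C\epsilon^{-1}b_w .$$

For the rest of the proof, all nodes lie in $\mathbb T'$. Starting from the leaves, define
$$\psi_v=e^{\mathrm it\tilde y_v}\prod_{u:\,u^-=v}P\psi_u,\qquad k_v=\prod_{u:\,u^-=v}E_\pi\psi_u,\qquad\delta_v=|\psi_v-E_\pi\psi_v| .$$
Thus $\psi_v$ is the conditional characteristic function of the sum over the subtree at $v$, given $X_v$. All factors lie in the unit disc, so
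$$|\psi_v-k_v|\le|t\tilde y_v|+\sum_{u:\,u^-=v}|P(\psi_u-E_\pi\psi_u)| .\tag{5}$$
Take $L^2$ norms and use $\|\delta_u\|_2\le\|\psi_u-k_u\|_2$. Induction gives
$$\|\delta_v\|_2\le\|\psi_v-k_v\|_2\le|t|r_v,\qquad r_v=\sum_{u\succeq v}\lambda^{d(u,v)}\|\tilde y_u\|_2 .$$
In particular $|E_\pi\psi_v-k_v|\le|t|r_v$. Now (5) yields the pointwise bound
$$\delta_v\le|t|(|\tilde y_v|+r_v)+\sum_{u:\,u^-=v}P\delta_u .$$

Fix $w$, and set
$$F=\sum_{v\succeq w}\rho^{d(v,w)}\delta_v,\qquad g=|t|\sum_{v\succeq w}\rho^{d(v,w)}(|\tilde y_v|+r_v).$$
The pointwise bound implies $\rho F\le PF+g$. Summing a geometric series gives $\sum_{v\succeq w}\rho^{d(v,w)}r_v\le\tilde b_w/(\rho-\lambda)$. So $\|F\|_1$ and $\|g\|_p$ are at most $C|t|\tilde b_w$. By Lemma 1,
$$\|\delta_w\|_p\le\|F\|_p\le C\epsilon^{-2}|t|b_w .$$

Just after $X_w$ is revealed, the conditional expectation of $e^{\mathrm itM_{j-1}}$ equals $\psi_w(X_w)$ times a factor of modulus at most one. This factor depends only on earlier nodes. Hence $|\nabla_we^{\mathrm itM_{j-1}}|\le|\partial_w\psi_w|$.

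The exponent conjugate to $p/2$ is $q=p/(p-2)\ge p$. Since $\delta_w\le2$,
$$\|\nabla_we^{\mathrm itM_{j-1}}\|_q\le2\|\delta_w\|_q\le4\|\delta_w\|_p^{p-2}\le C\epsilon^{-2}(|t|b_w)^{p-2}.$$
Finally, $EU_j=0$ and martingale differences are orthogonal, so
$$E(U_je^{\mathrm itM_{j-1}})=\sum_wE\big(\nabla_wU_j\cdot\nabla_we^{\mathrm itM_{j-1}}\big).$$
Apply Hölder's inequality and (3). ∎

**Lemma 4.** *Suppose $\Upsilon>0$, and let $\Lambda_j=\tau_j^{-p}\sum_wa_{w,j}^{p/2}$. Then $\mathcal D(S/\sigma)\le\sum_{j=0}^he_j$, for numbers $e_j$ that satisfy each of*
$$e_j\le C\,s_j^2/\tau_j^2,\tag{6}$$
$$e_j\le C(\lambda)\,(\Lambda_j+\Lambda_j^{2/p}),\tag{7}$$
$$e_j\le C(\lambda,p)\,\tau_j^{-p}\sum_w\big(a_{w,j}^{p/2}+\epsilon^{-2}a_{w,j}b_w^{p-2}\big).\tag{8}$$

*Proof.* Let $Z$ be an independent standard normal variable, and let $H_s(x)=\Pr(x+\sqrt sZ\le z)$. Define
$$e_j=\sup_z\big|EH_{\tau_{j+1}^2}(M_j)-EH_{\tau_j^2}(M_{j-1})\big| .$$
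The differences telescope to $\Pr(S\le z)-\Phi(z/\sigma)$, which proves the first claim.

Bound (6) is trivial if $s_j^2\ge\tau_j^2/2$. Otherwise $|H''_{\tau_{j+1}^2}|\le C/\tau_j^2$. By Taylor's formula, both expectations are then within $Cs_j^2/\tau_j^2$ of $EH_{\tau_{j+1}^2}(M_{j-1})$.

Write $\dot H_s$ for the derivative in $s$. We have $|\dot H_s|\le C/s$ and $|\ddot H_s|\le C/s^2$. We claim that
$$\Big|E\big(H_{\tau_{j+1}^2}(M_j)\mid\mathscr F_{j-1}\big)-H_{\tau_j^2}(M_{j-1})-U_j\dot H_{\tau_j^2}(M_{j-1})\Big|\le\frac C{\tau_j^p}\Big(\sum_{v\in A_j}E(|D_v|^p\mid\mathscr F_{j-1})+|U_j|^{p/2}\Big).\tag{9}$$
If $|U_j|>\tau_j^2/2$, the left side is at most $1+C|U_j|/\tau_j^2$, and (9) holds.

Otherwise, apply the Berry-Esseen inequality conditionally to $\sum_{v\in A_j}D_v+\tau_{j+1}Z$. Its conditional variance is $\tau_j^2+U_j\ge\tau_j^2/2$. The normal term adds nothing to the sum of $p$th moments, since it can be split into arbitrarily many independent pieces. So the conditional expectation equals $H_{\tau_j^2+U_j}(M_{j-1})$, up to the first term on the right of (9). Expanding in $s$ leaves a remainder of at most $CU_j^2/\tau_j^4\le C|U_j|^{p/2}/\tau_j^p$. This proves (9).

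Taking expectations in (9) and using (4),
$$e_j\le C(\lambda)\Lambda_j+\sup_z\big|E\big(U_j\dot H_{\tau_j^2}(M_{j-1})\big)\big| .$$
The last term is at most $CE|U_j|/\tau_j^2\le C(\lambda)\Lambda_j^{2/p}$, which gives (7).

Also $\dot H_s(x)=\Phi''((z-x)/\sqrt s)/(2s)$. By Fourier inversion, the same term is at most
$$C\tau_j^{-2}\int|t|e^{-t^2/2}\,\big|E\big(U_je^{\mathrm itM_{j-1}/\tau_j}\big)\big|\,dt .$$
Lemma 3 now gives (8). ∎

**Proof of Theorem 3.** Let $a_w=\sum_{v\succeq w}\kappa^{d(v,w)}b_v^2$. We first show that
$$\sum_wa_w^{p/2}\le C(\lambda,p)L .\tag{10}$$
Let $\mathbb T_{w,k}$ be the set of descendants of $w$ at distance $k$. Put $B_{w,k}^p=\sum_{v\in\mathbb T_{w,k}}b_v^p$ and $\alpha=(p-2)/(p-1)$. By definition, $\sum_{v\in\mathbb T_{w,k}}b_v\le\rho^{-k}b_w$. Hölder's inequality gives
$$\sum_{v\in\mathbb T_{w,k}}b_v^2\le(\rho^{-k}b_w)^\alpha B_{w,k}^{2-\alpha}\le\lambda^{-\alpha k}\max(b_w,B_{w,k})^2 .$$
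Since $p>2$, we have $2\beta>\alpha$, so $r=\kappa\lambda^{-\alpha}<1$. By Jensen's inequality,
$$a_w^{p/2}\le C\sum_{k\ge0}r^k(b_w^p+B_{w,k}^p).$$
A node has at most one ancestor at distance $k$, so $\sum_wB_{w,k}^p\le L$. This proves (10).

Lemma 2 gives $\|g_v\|_p\le C\epsilon^{-1}b_v$, so $\sum_ja_{w,j}\le C\epsilon^{-2}a_w$. Also $b_w^2\le a_w$. If $\Upsilon>0$, sum (8) over $j$ and use (10) to get $\mathcal D(S/\sigma)\le C\epsilon^{-4}L/\Upsilon^{p/2}$.

For the second bound, let $U=\sum_jU_j$. By (3), (10) and the von Bahr-Esseen inequality,
$$\sum_vE|D_v|^p+E|U|^{p/2}\le C\epsilon^{-p}L .$$
Apply the Heyde-Brown inequality. ∎

## Appendix B. Proof of Theorem 2 and the upper bounds in Theorem 1

Normalize so that $\|y\|_2=1$. Constants depend only on $(m,\lambda,\gamma)$.

### B.1 Parts (a) and (b)

Apply Theorem 3 with $y_v=y$. Then $\Upsilon=m^h\ge n/2$. If $m\rho$ is bounded below by a constant greater than one, then $b_v\le C(m\rho)^{h-|v|}$, and
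$$L\le Cm^h\sum_{k=0}^h(m^{p-1}\rho^p)^k .\tag{11}$$

For (a), take $p=3$ and fix $\rho$ with $\max(\rho_3,1/m)<\rho<m^{-2/3}$. Then $L\le Cm^h$.

For (b), take $p=p_*$ and $\rho=(1+1/h)\rho_p$. By (1) and (11), $L\le Chm^h$. Also $\epsilon^{-4}\le Ch^4$. In both cases Theorem 3 gives the stated bound. ∎

### B.2 Part (c)

We use (6) for the early waves and (7) for the rest.

Let $\chi_k=m^{-k}\|\sum_{i=0}^k(mP)^iy\|_2^2$. By (2), $s_j^2$ lies between two positive constant multiples of $m^h\chi_{h-j}$. We claim that
$$(k+1)\chi_k\le C\sum_{i=0}^k\chi_i .$$
By orthogonality, it suffices to check this for a unit eigenfunction with eigenvalue $x$, where $mx^2\le1$.

* If $|mx|\le m^{1/4}$, then $\chi_k\le(k+1)^2m^{-k/2}$, while $\chi_0=1$.
* If $|mx|>m^{1/4}$, sum the geometric series. Then $\chi_k$ lies between two positive constant multiples of the nonincreasing sequence $(mx^2)^k$.

The claim follows in both cases. So (6) gives
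$$e_j\le C/(h-j+1).\tag{12}$$

Next choose $p$ so that $\beta=\sqrt{(\log h)/h}$, and let $\rho=(1+1/h)\rho_p$. For large $h$, $p\le3$ and $\rho\le1$. Since $\cosh x\le e^{x^2/2}$, we have $\rho^k\le e\,h^{\theta^2/2}\lambda^k$ for $k\le h$. Also $\rho-\lambda\ge\epsilon\ge\lambda/h$. Lemma 2 therefore gives
$$\|g_v\|_p\le h^Cm^{(h-|v|)/2}.$$
At the critical threshold $m\kappa=m^{2/p}$. So for $|w|=i\le j$,
$$a_{w,j}^{p/2}\le h^Cm^{j-i}m^{(h-j)p/2}.$$
Sum over $w$ and use $\tau_j^2\ge(1-\lambda^2)m^h$. This gives $\Lambda_j\le h^Cm^{-j(p/2-1)}$. The constant in (7) does not depend on $p$, so
$$e_j\le h^Cm^{-j\beta}.\tag{13}$$

If $C_1$ is a large constant, (13) shows that the terms with $j>C_1\sqrt{h\log h}$ sum to at most $1/h$. By (12), the other terms sum to at most $C\sqrt{(\log h)/h}$. ∎

### B.3 Proof of Theorem 2

Take $y_0=0$ and $y_v=m^{-|v|/2}y$ for $v\ne0$, so that $S=\sum_{i=1}^hY_i$. For $|v|=j\ge1$,
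$$g_v=m^{-j/2}\big(I-(\sqrt mP)^{h-j+1}\big)y' .$$
It follows that $s_j^2\ge c$ and $|s_j^2-\sigma_0^2|\le C(\sqrt m\lambda)^{h-j}$ for $j\geq 1$. Also $s_0^2\le C$ and $\sigma_0^2\ge c$. Hence
$$\tau_j^2\ge c(h-j+1),\qquad|\sigma^2-h\sigma_0^2|\le C .$$

Fix $p\in(2,3]$ and $\rho$ with $\rho_p<\rho<m^{-1/2}$. Then $b_v$ and $\|g_v\|_p$ are at most $Cm^{-|v|/2}$. So $a_{w,j}\le C\kappa^{j-|w|}m^{-|w|}$ for $|w|\le j$, and (8) gives
$$e_j\le C(h-j+1)^{-p/2}\sum_{i=0}^j\kappa^{j-i}m^{-i(p/2-1)} .$$
The last sum decays geometrically in $j$, so $\mathcal D(S/\sigma)\le Ch^{-p/2}$. Replacing $\sigma$ by $\sigma_0\sqrt h$ adds at most $C/h$. ∎

## Appendix C. Proof of the lower bounds in Theorem 1

For (a), take two states, all transition probabilities equal to $1/2$, and $y=\pm1$. Then $S(y)$ is a sum of $n$ independent signs. It has an atom of mass at least $cn^{-1/2}$, which gives the bound.

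For the other parts, we use the principle that variance carried by very large increments forces an error in the normal approximation. For independent sums this is classical (Hall, 1982).

**Lemma 5.** *Let $W=\sum\xi_i$ be a finite sum of martingale differences with $EW^2=1$. For $R>0$,*
$$\sum_iE(|\xi_i|-2R)_+^2\le2R^2\mathcal D(W)+2e^{-R^2/2}.$$

*Proof.* Let $\Psi(x)=(|x|-R)_+^2$. Then $\Psi''=2$ outside an interval of length $2R$, and $\Psi''=0$ inside it. Taylor's formula with integral remainder gives
$$\Psi(x+\xi)-\Psi(x)-\Psi'(x)\xi\ge(|\xi|-2R)_+^2 .$$
Sum along the martingale and take expectations. The left side of the lemma is then at most
$$E\Psi(W)\le E(W^2-R^2)_+=1-\int_0^R2x\Pr(|W|>x)\,dx\le E(Z^2-R^2)_++2R^2\mathcal D(W).$$
Finally, $\Pr(|Z|>x)\le e^{-x^2/2}$ gives $E(Z^2-R^2)_+\le2e^{-R^2/2}$. ∎

From now on, the network and feature are those of Section 3.3. Write $\sigma=\sigma_y$ and $\mathcal D=\mathcal D(S(y)/\sigma)$.

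### C.1 The spectrum

The matrix $P$ preserves the even functions $f(j)$ and the odd functions $sf(j)$.

Let $f$ be a nonconstant even eigenfunction. Its differences $f(j+1)-f(j)$, $0\le j<J$, form an eigenvector, with the same eigenvalue, of the tridiagonal matrix with zero diagonal and off-diagonal entries $q_-$ and $q_+$. This matrix is similar to a symmetric one with off-diagonal entries $\sqrt{q_-q_+}=\lambda/2$. So the eigenvalue has modulus at most $\lambda$.

On odd functions, $P$ acts through the matrix
$$Q(i,j)=\lambda e^{\theta(i-j)}K(i,j).$$
The nonzero entries of $K$ are $K(j,j\pm1)=K(0,0)=1/2$ and $K(J,J)=e^{-\theta}/2$. Since $K$ is symmetric and substochastic, the eigenvalues of $Q$ also have modulus at most $\lambda$. Thus $|\lambda_2|\le\lambda$, and $\Delta(\mathbb T)\ge\mathcal D$.

### C.2 The variance and the increments

Let $\zeta_k$ be simple symmetric random walk on $\mathbb Z$, started at $0$. By reflection about $-1/2$,
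$$K^k(i,j)=\Pr\big(i+\zeta_k\in\{j,-1-j\}\big)\quad\text{when }i+k<J.$$
In particular, for $i,k\le h$,
$$K^{2k}(i,i)\le C(k+1)^{-1/2},\qquad K^k(0,j)=\Pr(\zeta_k\in\{j,j+1\}).\tag{14}$$

We have $P^ky(j,s)=su_k(j)$, where $u_k=Q^k\mathbf 1$. Under $\pi$, the probability of depth $j$ lies between $(1-e^{-2\theta})e^{-2\theta j}$ and $e^{-2\theta j}$. For $k\le h$, Minkowski's inequality and (14) give
$$\|P^ky\|_2\le\lambda^k\sum_ie^{-\theta i}K^{2k}(i,i)^{1/2}\le C\lambda^k(k+1)^{-1/4}.$$
Here the terms with $i>h$ were bounded using $K^{2k}(i,i)\le1$. By (2),
$$\sigma^2\le\sum_{k=0}^hm^{h-k}\Big(\sum_{i=0}^km^i\|P^iy\|_2\Big)^2\le\begin{cases}Cm^h&\text{if }m\lambda^2<1,\\ Cm^h\sqrt h&\text{if }m\lambda^2=1,\\ C(m\lambda)^{2h}/\sqrt h&\text{if }m\lambda^2>1.\end{cases}\tag{15}$$

Set $u_k(-1)=e^{-\theta}u_k(0)$. Then $u_{k+1}(j)=q_-u_k(j-1)+q_+u_k(j+1)$ for $0\le j<J$. We claim that
$$u_k(j)-u_k(j-1)\ge(1-e^{-\theta})Q^k(j,0)\quad\text{for }j\ge0,\ j+k<J .\tag{16}$$
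For $j=0$, this holds because $u_k(0)\ge Q^k(0,0)$. For $j\ge1$, both sides vanish at $k=0$ and obey the same recursion. Induction on $k$ proves (16).

Let $|v|=h-k\ge1$, and suppose that $X_{v^-}$ has depth $j\in[1,h]$. Then $g_v(X_v)$ takes two values, with probabilities $q_-$ and $q_+$. Since $g_v(j,s)=s\sum_{i\le k}m^iu_i(j)$, (16) shows that these values differ by at least $(1-e^{-\theta})m^kQ^k(j,0)$. Therefore
$$|D_v|\ge x_{k,j}:=q_+(1-e^{-\theta})(m\lambda)^ke^{\theta j}K^k(0,j).$$

Call a pair $(k,j)$ *large* if $0\le k<h$, $1\le j\le h$ and $x_{k,j}\ge4R\sigma$. Lemma 5 gives
$$R^2\mathcal D+e^{-R^2/2}\ \ge\ c\sum_{\text{large}}m^{h-k}e^{-2\theta j}\frac{x_{k,j}^2}{\sigma^2}\ =\ c'\,\frac{m^h}{\sigma^2}\sum_{\text{large}}(m\lambda^2)^kK^k(0,j)^2,\tag{17}$$
where $c,c'>0$ do not depend on $R$ or $h$.

### C.3 Parts (b), (c) and (d)

*Part (b).* Let $p=p_*$, $\nu=\tanh(\beta\theta)$ and $\Xi=me^{2\theta\nu}$. We first check that $\Xi^{2/p}>m$, which is equivalent to $\beta\log m<2(1-\beta)\theta\nu$. By (1),
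$$\tfrac12\log m<(1-1/p)\log m=\log\cosh\theta-\log\cosh(\beta\theta)\le(1-\beta)\theta\tanh\theta .$$
Concavity gives $\beta\tanh\theta\le\nu$, and the inequality follows.

Let $k$ be the least integer with $\Xi^{k/p}\ge h^2m^{h/2}$. By the inequality just proved, $k/h$ tends to a limit in $(0,1)$. Let $j\in[\nu k,\nu k+2)$ be the integer with the parity of $k$. Tilt the steps of $\zeta$ so that they have mean $\nu$. Then (14) and the de Moivre-Laplace local limit theorem give
$$K^k(0,j)\ge ck^{-1/2}\cosh(\beta\theta)^ke^{-\beta\theta j}.$$
Since $m\rho_p=m^{1/p}$ and $1-\beta=2/p$, it follows that $x_{k,j}\ge ch^{-1/2}\Xi^{k/p}$. By (15), $x_{k,j}/\sigma\ge ch^{3/2}$.

Take $R=h$, so that $(k,j)$ is large once $h$ is large. By the choice of $k$,
$$m^{-k}e^{-2\theta j}\ge c\,\Xi^{-k}\ge ch^{-2p}m^{-hp/2}.$$
Hence (17) gives $h^2\mathcal D+e^{-h^2/2}\ge ch^{3-2p}m^{h(1-p/2)}$. As $p\le3$, we conclude that $\mathcal D\ge ch^{-5}n^{1-p/2}$.

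*Part (c).* Take $R^2=2\log h$. Consider the pairs with
$$\sqrt h\le j\le2\sqrt h,\qquad1\le h-k\le\theta\sqrt h/\log m .$$
There are at least $ch$ of them, and each has $K^k(0,j)\ge ch^{-1/2}$ by (14). By (15),
$$x_{k,j}^2/\sigma^2\ge cm^{k-h}e^{2\theta j}h^{-3/2}\ge ce^{\theta\sqrt h}h^{-3/2}.$$
So all these pairs are large once $h$ is large. Then (17) gives $2\mathcal D\log h+1/h\ge ch^{-1/2}$, which is the required bound.

*Part (d).* Take $k=h-1$ and $\sqrt h\le j\le2\sqrt h$. By (14) and (15), $x_{k,j}^2/\sigma^2\ge ce^{2\theta\sqrt h}h^{-1/2}$. For any fixed $R$, these pairs are eventually large. The right side of (17) is then at least a constant $c>0$ that does not depend on $R$. Choose $R$ with $e^{-R^2/2}\le c/2$ to get $\mathcal D\ge c/(2R^2)$. ∎

## Appendix D. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $n_i$ be the size of wave $i$. Since $E\eta^p<\infty$, the martingale $n_i/m^i$ is bounded in $L^p$ (Bingham and Doney, 1974). Its limit is almost surely positive on survival (Athreya and Ney, 1972).

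Fix $\rho$ with $\max(\rho_p,1/m)<\rho<m^{1/p-1}$, and put
$$L_h=\sum_{v\in\mathbb T_h}\Big(\sum_{u\in\mathbb T_h,\,u\succeq v}\rho^{d(u,v)}\Big)^p .$$
Every node of wave $h$ is a leaf of $\mathbb T_h$. So Theorem 3 gives $\Delta(\mathbb T_h)\le CL_h/n_h^{p/2}$. By the branching property and Minkowski's inequality,
$$EL_h\le\sum_{k=0}^hm^{h-k}\Big(\sum_{i=0}^k\rho^i\|n_i\|_p\Big)^p\le Cm^h\sum_{k\ge0}(m^{p-1}\rho^p)^k\le Cm^h .$$
On survival, $n_h/m^h$ and $|\mathbb T_h|/m^h$ have positive finite limits. Markov's inequality completes the proof. ∎

**Proof of Corollary 2.** For the upper bounds, suppose $m\lambda^2\le1$. By (2), every centered $g$ satisfies $\sigma_g\le n\delta\|g\|_2$. Here $\delta=Cn^{-1/2}$ if $m\lambda^2<1$, and $\delta=C\sqrt{h/n}$ if $m\lambda^2=1$.

We use Fieller's device of clearing the denominator. With $f_z=f-(z\sigma_f/n)(\omega-1)$,
$$\{n(\hat\mu_{VH}-\mu)/\sigma_f\le z\}=\{S(f_z)\le z\sigma_f\}.$$
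Let $z_0=1/(2\gamma\delta)$ and $|z|\le z_0$. Then $\|f_z-f\|_3\le\|f\|_2/2$, so $f_z\neq0$ and $\|f_z\|_3\le3\gamma\|f_z\|_2$. Moreover,
$$|\sigma_{f_z}/\sigma_f-1|\le|z|\gamma\delta\le1/2 .$$
It follows that $|\Phi(z\sigma_f/\sigma_{f_z})-\Phi(z)|\le C\gamma\delta$.

For $|z|\le z_0$, the error is thus at most $\Delta(\mathbb T)+C\gamma\delta$, where $\Delta$ is computed with $3\gamma$ in place of $\gamma$. Monotonicity and $1-\Phi(z_0)\le1/z_0$ extend this bound to all $z$. The term $C\gamma\delta$ is absorbed by each upper bound in Theorem 1.

For the lower bounds, fix $h$ and take a network and feature from Appendix C. Replace each state $x$ by $N_x=\lceil t\pi_x\rceil$ copies with the same feature. Join each copy of $x$ to each copy of $x'$ with weight $\pi_xP_{xx'}/(N_xN_{x'})$. The new walk projects onto the old one, and its additional eigenvalues are zero.

As $t\to\infty$, we have $\omega\to1$ uniformly, $\mu\to0$ and $f\to y$ uniformly. Since $\gamma>1$, the new network eventually satisfies the moment conditions. Also $n(\hat\mu_{VH}-\mu)/\sigma_f$ converges in distribution to $S(y)/\sigma_y$. The distance $\mathcal D$ is lower semicontinuous under this convergence, so the lower bounds carry over. ∎
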